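# Drift of Reward Perturbations in Generalized Linear Bandits: A Sharp $d^3$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

GLM-FPL explores by adding Gaussian noise to past rewards and refitting a generalized linear model. We ask whether this zero-mean noise is neutral among the arms, and find that it is not. It moves the fit in a fixed direction, which can hide the optimal arm. We determine, up to logarithmic factors, how much forced exploration overcomes this drift. In logistic bandits with $d$ features and $K$ arms, $\tilde O(d^3)$ forced rounds give $n$-round regret $\tilde O(d\sqrt{n\log K}+d^3)$ for arbitrary features. The best earlier guarantee for reward perturbations was $\tilde O(d^{3/2}\sqrt n+d^4)$. With $d^2\lesssim\tau\ll d^3$ forced rounds, however adaptively they are placed, the worst-case regret is $\Omega(nd^2/\tau)$ over superpolynomially long horizons, and this rate is attained. In particular, the original analysis of GLM-FPL does not extend to general features, contrary to a conjecture of its authors. For G-optimal warm-ups, we also find the sharp threshold $d^{2+1/\alpha}$ when the mean function has an $\alpha$-Hölder derivative.

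## 1 Introduction

In a *generalized linear bandit* (Filippi et al., 2010), an agent repeatedly pulls one of $K$ *arms*, each described by $d$ features. The mean reward of an arm is an increasing function $\mu$ of an unknown linear *score*. The main example is the *logistic bandit*, where rewards are binary and $\mu$ is the sigmoid.

Kveton et al. (2020) studied two randomized algorithms for this problem. GLM-TSL adds Gaussian noise to the fitted *parameters*. GLM-FPL adds it to the *rewards* and then fits. The two agree in linear models. Both were shown to have $\tilde O(d\sqrt{n\log K})$ regret after an initial exploration, which lasts $\tilde O(d^2)$ rounds on a well-conditioned basis. For GLM-FPL, the proof needs axis-aligned features, and the authors conjectured that this restriction is unnecessary. Later work removed it at the cost of a longer initial exploration, currently $\tilde O(d^4)$ rounds (Janz et al., 2024; Sun et al., 2025).

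We ask whether symmetric noise in the rewards can systematically work against an arm, and what it costs to prevent this. A nonlinear fit turns zero-mean noise into a shift of the estimate, which we call *drift*. In one coordinate, the drift is much smaller than the random fluctuation. Across $d$ coordinates, drifts can add up while fluctuations partly cancel. The optimal arm may then look bad in almost every draw. It is not pulled, and so the error is not corrected.

We quantify this effect in terms of the number $\tau$ of *forced rounds*, in which the agent overrides GLM-FPL. The table gives the coefficient of $n$ in the worst-case regret of logistic bandits. It assumes the standard noise scale and polynomial $K$ and $n$, and omits logarithmic factors. Each nonzero entry is both an upper and a lower bound.

| Forced rounds | Best adaptive scheme | G-optimal warm-up |
|---|---|---|
| $d^2\lesssim\tau\ll d^3$ | $d^2/\tau$ | $\min\{1,\ d^{5/2}/\tau\}$ |
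| $\tau\gg d^3$ | $0$ | $0$ |

Three consequences follow. First, with its original tuning, GLM-FPL can have $\Omega(n)$ regret for $e^{\Omega(\sqrt d)}$ rounds on a problem that GLM-TSL solves. Second, an optimized G-optimal warm-up gives regret $\tilde O(d\sqrt{n\log K}+\min\{d^{5/4}\sqrt n,\ d^3\})$, and the second term is tight. Third, rougher mean functions raise the threshold for such warm-ups to an arbitrarily large power of $d$.

## 2 Setting

We write $\|x\|_A=\sqrt{x^\top Ax}$, $\phi_\alpha(y)=\min\{|y|^{1+\alpha},|y|\}$, and $\phi=\phi_1$. The horizon is $n\ge1000$ and $L=\log(2n)$.

The feature vectors $x_1,\dots,x_K$ span $\mathbb R^d$. Arm $i$ has score $u_i=x_i^\top\theta_*$, where $\theta_*$ is unknown. Pulling it yields $\mu(u_i)$ plus independent $\sigma^2$-sub-Gaussian noise. In round $t$, the agent pulls arm $I_t$, with features $X_t$, and observes reward $Y_t$. Arm $1$ is optimal, the gaps are $\Delta_i=\mu(u_1)-\mu(u_i)\le\Delta_{\max}$, and the regret is $R(n)=\mathbb E\sum_{t\le n}\Delta_{I_t}$.

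The mean function has a continuous positive derivative $\dot\mu$, and its inverse is $\psi$. On the interval $[\min_iu_i-2,\ \max_iu_i+2]$, we assume that
$$\dot\mu_{\min}\le\dot\mu\le\dot\mu_{\max},\qquad|\dot\mu(u)-\dot\mu(u')|\le M|u-u'|^\alpha$$
for some $\alpha\in(0,1]$. The sigmoid has $\alpha=1$. The notation $\tilde O$ hides powers of $L$ and the constants $\sigma,\dot\mu_{\min},\dot\mu_{\max},M,\alpha,\Delta_{\max}$.

Let
$$G_t=\sum_{\ell<t}X_\ell X_\ell^\top,\qquad\|x\|_t=\|x\|_{G_t^{-1}},\qquad F_t(\theta)=\sum_{\ell<t}\mu(X_\ell^\top\theta)X_\ell .$$
The map $F_t$ is the gradient of a convex function, which is strictly convex when $G_t\succ0$. The *maximum likelihood estimate (MLE)* $\bar\theta_t$ solves $F_t(\theta)=\sum_{\ell<t}Y_\ell X_\ell$.

## 3 Algorithms

### 3.1 Algorithm GLM-FPL

In round $t$, GLM-FPL draws fresh independent $Z_\ell\sim\mathcal N(0,a^2)$ and solves
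$$F_t(\tilde\theta_t)=\sum_{\ell<t}(Y_\ell+Z_\ell)X_\ell .\tag{1}$$
It then pulls an arm that maximizes $\tilde u_i=x_i^\top\tilde\theta_t$. The standard noise scale is $a=\tilde\Theta(\sqrt d)$.

### 3.2 Forced Exploration

Round $t$ is an *FPL round* if $G_t\succ0$, equation (1) has a solution, and the agent pulls a maximizer of $\tilde u_i$. Every other round is *forced*. Our main lower bound allows forced rounds to be chosen in any way. Our upper bounds use the following schemes.

A *warm-up* is a deterministic choice of the first $\tau$ arms such that $V=G_{\tau+1}\succ0$. Its *uncertainty* is $h=\max_i\|x_i\|_{V^{-1}}^2\geq d/\tau$. Afterwards the agent follows GLM-FPL, and pulls an arbitrary arm if (1) has no solution.

A warm-up is *balanced* if $h\le2d/\tau$ and no arm is pulled more than $2\tau/d$ times. Rounded G-optimal designs are balanced. Indeed, the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) gives a distribution $\pi$ on at most $d(d+1)/2$ arms with $\max_i\|x_i\|^2_{V_\pi^{-1}}=d$, where $V_\pi=\sum_i\pi_ix_ix_i^\top$. The maximum is attained on the whole support, so $\pi_i\le1/d$. For any $\tau_0\ge d^2$, pulling each arm $\lceil\tau_0\pi_i\rceil$ times is then a balanced warm-up with $\tau\in[\tau_0,2\tau_0]$.

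The *anchored* scheme runs a balanced warm-up. It then pulls the *anchor*, an arm that maximizes $x_i^\top\bar\theta_{\tau+1}$, for $\tau$ more rounds before following GLM-FPL.

## 4 Analysis

Section 4.1 develops two tools for solving (1), and Section 4.2 explains where the threshold comes from. Sections 4.3 to 4.5 contain the regret bounds, and Section 4.6 interprets them.

### 4.1 Technical Challenges

The usual analyses keep the fit near $\theta_*$ in all directions. Below the threshold we cannot do so, because the drift may move some scores by more than a constant. The next lemma does not require such localization.

**Lemma 1.** *Fix a round $t$ after a warm-up. Suppose that $|x_i^\top\theta_0-u_i|\le1$ for all $i$, that $|r_\ell|\le\dot\mu_{\min}/2$ for all $\ell<t$, and that $\|r\|_2\le\dot\mu_{\min}\rho$. Then $F_t(\theta_0+v)=F_t(\theta_0)+\sum_\ell r_\ell X_\ell$ has a solution $v$, and*
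$$\sum_{\ell<t}\phi(X_\ell^\top v)\le\rho^2,\qquad\|v\|_{G_t}\le\rho+\sqrt h\,\rho^2 .$$

*Proof.* For any $v$, let $y_\ell=X_\ell^\top v$. Since $\mu$ is increasing, with slope at least $\dot\mu_{\min}$ within distance $1$ of $X_\ell^\top\theta_0$,
$$y_\ell\big(\mu(X_\ell^\top\theta_0+y_\ell)-\mu(X_\ell^\top\theta_0)\big)\ge\dot\mu_{\min}\phi(y_\ell).$$
Treating $|y_\ell|\le1$ and $|y_\ell|>1$ separately, we also have $r_\ell y_\ell\le\frac12\dot\mu_{\min}\phi(y_\ell)+r_\ell^2/(2\dot\mu_{\min})$. Hence
$$v^\top\Big(F_t(\theta_0+v)-F_t(\theta_0)-\sum_\ell r_\ell X_\ell\Big)\ge\frac{\dot\mu_{\min}}2\Big(\sum_\ell\phi(y_\ell)-\rho^2\Big).$$
The vector in parentheses on the left is the gradient of a convex function of $v$, and the right side is positive for large $v$. So the minimizer of that function over a large ball is interior. It solves the equation and satisfies the first bound.

For the second bound, write $\|v\|_{G_t}=\|\sum_\ell y_\ell X_\ell\|_t$. The terms with $|y_\ell|\le1$ contribute at most $\rho$, because $\|\sum_\ell b_\ell X_\ell\|_t\le\|b\|_2$ for any $b$. The others contribute at most $\sqrt h\rho^2$ by the triangle inequality. ∎

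Our lower bounds need the sign of the drift as well as its size. We get it from problems where (1) reduces to one unknown. Let $N_i$ be the number of pulls of arm $i$ before round $t$. Let $\bar\eta_i$ and $\xi_i$ be the averages, over these pulls, of the reward noise and of the current perturbations. Set $\nu_i=N_i(\bar\eta_i+\xi_i)$, which is zero if $N_i=0$. Given the history, the $\xi_i$ are independent $\mathcal N(0,s_i^2)$ variables with $s_i^2=a^2/N_i$.

**Lemma 2.** *Suppose that exactly $d+1$ arms have nonzero features, and that $\sum_iw_ix_i=0$ is a nontrivial relation among them. Then $\tilde\theta_t$ solves (1) if and only if, for some $z\in\mathbb R$, all these arms satisfy*
$$N_i\big(\mu(\tilde u_i)-\mu(u_i)\big)=\nu_i+w_iz.\tag{2}$$

*Proof.* Equation (1) says that $\sum_i\big[N_i(\mu(\tilde u_i)-\mu(u_i))-\nu_i\big]x_i=0$. The relations among $d+1$ spanning vectors form a line. ∎

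### 4.2 Outline of the Analyses

The following calculation is only a guide. Let $d$ linearly independent arms be pulled $\tau/d$ times each. The perturbation moves each average reward by about $s=a\sqrt{d/\tau}$. Each fitted score is $\psi$ applied to this average, so it fluctuates by about $s$ and drifts by about $s^{1+\alpha}$. The mean of the $d$ scores has the same drift, but fluctuates by only $s/\sqrt d$. The drift dominates when $ds^{2\alpha}\gg1$, that is, when
$$\tau\ll a^2d^{1+1/\alpha}.$$
For $a^2=d$ and $\alpha=1$, the right side is $d^3$.

For the upper bounds, we split $\tilde\theta_t-\bar\theta_t$ into an exactly Gaussian term and a remainder. We show that no history makes the remainder larger than the above calculation predicts. For the lower bounds, we tie the score of the optimal arm to many *background arms* that are clearly suboptimal. GLM-FPL stops pulling them, so their drift does not decay.

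### 4.3 Analysis of Warm-Ups: Upper Bounds

Define
$$c_1=\frac a{\dot\mu_{\max}},\qquad c_2=\frac a{\dot\mu_{\min}}\min\Big\{\sqrt{2\log(2Kn)},\ \sqrt d+\sqrt{2L}\Big\},\qquad c_3=\frac{2a\sqrt L}{\dot\mu_{\min}},$$
$$D=M\dot\mu_{\min}^{-1}c_3^{1+\alpha}\sqrt{dh^\alpha},\qquad D'=D+\sqrt hD^2,\qquad B=\sqrt h\,\max\{D'-c_1,0\}.$$
We assume that the warm-up satisfies
$$h\le1,\qquad c_3\sqrt h\le\tfrac12\min\{1,\ \dot\mu_{\min}/M\}.\tag{3}$$
For a balanced warm-up, a length of order $a^2dL$ is enough.

**Theorem 3.** *Suppose that (3) holds and $a\ge2\sigma\dot\mu_{\max}\dot\mu_{\min}^{-1}\sqrt{2(d+2)L}$. Then, for arbitrary features, GLM-FPL has regret*
$$R(n)\le101\,\dot\mu_{\max}(2c_1+c_2)\sqrt{2dnL}+4\dot\mu_{\max}Bn+(\tau+3)\Delta_{\max}.$$

The drift enters only through $B$, which vanishes once $h$ is small enough.

**Corollary 4.** *Let $a=\tilde\Theta(\sqrt d)$ be as in Theorem 3 and $T=(n^2d^{3+2\alpha})^{1/(3+\alpha)}$. With a balanced warm-up of suitable length,*
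$$R(n)=\tilde O\Big(d\sqrt{n\min\{\log K,d\}}+\min\{T,\ d^{2+1/\alpha}\}\Big).$$
*For $\alpha=1$, the last term is $\min\{d^{5/4}\sqrt n,\ d^3\}$.*

Below the threshold, anchoring reduces the linear term.

**Theorem 5.** *Let $\alpha=1$, and let $a=\tilde\Theta(\sqrt d)$ and a balanced warm-up satisfy the assumptions of Theorem 3. The anchored scheme has regret*
$$R(n)=\tilde O\Big(\tau+d^2\sqrt n+n\sqrt{d\log K/\tau}+nd^2/\tau\Big).$$

When $\tau\le d^3$ and $K$ is polynomial, the last term dominates the third. All three results are proved in Appendix A. They rest on the next lemma. In it, the Hessian is evaluated at a point that does not depend on the perturbation, so the leading term is Gaussian whenever the perturbation is.

**Lemma 6.** *Assume (3). Fix $t>\tau$, the features $X_1,\dots,X_{t-1}$, and $\theta_0$ with $|x_i^\top\theta_0-u_i|\le1/2$ for all $i$. Let the $Z_\ell$ be independent and $a^2$-sub-Gaussian. Put $H=\nabla F_t(\theta_0)$ and $\zeta=H^{-1}\sum_\ell Z_\ell X_\ell$. Then $x^\top\zeta$ is sub-Gaussian with variance proxy*
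$$a^2x^\top H^{-1}G_tH^{-1}x\ \in\ \big[a^2\dot\mu_{\max}^{-2}\|x\|_t^2,\ a^2\dot\mu_{\min}^{-2}\|x\|_t^2\big].\tag{4}$$
*With probability at least $1-1/n$, the equation $F_t(\theta)=F_t(\theta_0)+\sum_\ell Z_\ell X_\ell$ has a solution $\theta_0+\zeta+v$ such that $\sum_\ell\phi(X_\ell^\top v)\le D^2$ and $\|v\|_{G_t}\le D'$.*

*Proof.* We have $\dot\mu_{\min}G_t\preceq H\preceq\dot\mu_{\max}G_t$. Thus $H^{-1}G_tH^{-1}\preceq\dot\mu_{\min}^{-1}H^{-1}\preceq\dot\mu_{\min}^{-2}G_t^{-1}$, and similarly from below. This proves (4).

By a union bound, $|X_\ell^\top\zeta|\le c_3\|X_\ell\|_t\le1/2$ for all $\ell<t$ with probability at least $1-1/n$. Work on this event and let
$$r_\ell=\mu(X_\ell^\top\theta_0)+\dot\mu(X_\ell^\top\theta_0)X_\ell^\top\zeta-\mu\big(X_\ell^\top(\theta_0+\zeta)\big).$$
The equation becomes $F_t(\theta)=F_t(\theta_0+\zeta)+\sum_\ell r_\ell X_\ell$. By the Hölder condition and (3),
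$$|r_\ell|\le M(c_3\|X_\ell\|_t)^{1+\alpha}\le\dot\mu_{\min}/2 .$$
Since $\sum_\ell\|X_\ell\|_t^2=d$, we also get $\|r\|_2^2\le M^2c_3^{2+2\alpha}h^\alpha d=\dot\mu_{\min}^2D^2$. Now apply Lemma 1 at $\theta_0+\zeta$. Its proof uses the condition on scores only for pulled arms, where we have verified it. ∎

### 4.4 Analysis of Arbitrary Forced Exploration: Lower Bound

In the lower bounds, $c$ and $C$ denote positive constants that depend only on $\mu$ and may change between lines. We first choose a small constant $\epsilon$ and then a large constant $C_0$. The constants $c$ and $C$ depend on neither.

**Theorem 7.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $a\ge\sqrt d$, and let $\tau$ be an integer with*
$$C_0a^2dL\le\tau\le a^2d^2/(C_0L).$$
*Then there is a logistic bandit with $K=d+2$, $\|x_i\|_2\le1$, $\|\theta_*\|_2\le9$, and $\Delta_i\ge c_0a^2d/\tau$ for all $i\ne1$, in which every agent satisfies the following with probability at least $1-1/n$. If at most $\tau$ rounds are forced, the optimal arm is pulled at most $2\tau$ times.*

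So an agent that keeps to the budget with probability $1/2$ has regret $\Omega(na^2d/\tau)$ for $n\ge4\tau$. Smaller budgets are covered by enlarging $\tau$.

*Proof.* We may assume $n>2\tau$, so that $K\le n$. The range of $\tau$ is nonempty only if $d\ge C_0^2L^2$. Let $k=d-1$, $m=\tau/k$, and $\delta=\epsilon a^2/m$.

*The problem.* Let $\mathcal B=\{4,\dots,d+2\}$ be the $k$ background arms. Take an orthonormal basis $\{e_2\}\cup\{e_j\}_{j\in\mathcal B}$ and let $g=k^{-1/2}\sum_{j\in\mathcal B}e_j$. Set
$$x_j=\frac{e_j+g}3\ \ (j\in\mathcal B),\qquad x_3=0,\qquad x_2=\frac{e_2}3,\qquad x_1=2x_2+\frac1{2k}\sum_{j\in\mathcal B}x_j,$$
and $\theta_*=3(1+\delta)e_2-6g/(1+k^{-1/2})$. The scores are $u_j=-2$ on $\mathcal B$, $u_3=0$, $u_2=1+\delta$, and $u_1=1+2\delta$. The claims on norms and gaps follow. Lemma 2 applies with $w_1=-2k$, $w_2=4k$, and $w_j=1$ on $\mathcal B$.

*The good event.* Lemma 12 gives an increasing Lipschitz function $f(y)=\psi'(p)y-\gamma\phi(y)$, where $p=\mu(-2)$ and $\gamma>0$, such that
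$$\psi(p+y)+2\le f(y)\quad\text{whenever }0<p+y\le\mu(5).\tag{5}$$
In a given round, call $j\in\mathcal B$ *light* if $1\le N_j\le a^2$. Let $\mathcal H=\{j\in\mathcal B:N_j>a^2\}$ and $Q=\sum_{j\in\mathcal H}s_j^2$. Let $E$ be the event that the following hold in all rounds.

- (a) Every pulled arm has $|\bar\eta_i|\le3\sqrt{L/N_i}$ and $|\nu_i|\le A\sqrt{N_i}$, where $A=6a\sqrt L$.
- (b) If at least $20L$ arms are light, then one of them has $\xi_j>1$ and another has $\xi_j<-1$.
- (c) $\sum_{j\in\mathcal H}f(\xi_j)\le-cQ+C\sqrt{QL}$.

By Lemma 11, (a) fails with probability at most $1/(2n)$. A light arm has $s_j\ge1$, so (b) fails in a given round with probability at most $2(0.85)^{20L}\le2(2n)^{-3}$. For $j\in\mathcal H$ we have $s_j<1$, and therefore $\mathbb Ef(\xi_j)=-\gamma\,\mathbb E\phi(\xi_j)\le-cs_j^2$. By Lemma 11, (c) then fails in a given round with probability at most $2(2n)^{-4}$. Altogether, $\mathbb P(E)\ge1-1/n$.

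*Induction.* Suppose that $E$ holds and at most $\tau$ rounds are forced. We claim that FPL rounds pull each background arm at most $\lceil m\rceil$ times and arm $1$ at most $\tau$ times. If this holds before some round, then
$$\sum_{j\in\mathcal B}N_j\le k\lceil m\rceil+\tau\le3\tau,\qquad N_1\le2\tau,\tag{6}$$
and Lemma 8 shows that it still holds after that round. ∎

**Lemma 8.** *On $E$, an FPL round that satisfies (6) pulls neither a background arm with $N_j\ge m$ nor arm $1$ with $N_1\ge\tau$.*

*Proof.* Let $y_i=\mu(\tilde u_i)-\mu(u_i)$ and let $z$ be as in (2).

*Background arms.* Let $\lambda=A/\sqrt m\le6/\sqrt{C_0}$. Suppose that $j\in\mathcal B$ with $N_j\ge m$ is pulled. Then $\tilde u_j\ge\tilde u_3=0$, so $y_j\ge0.38$. By (2), $z\ge(0.38-\lambda)N_j\ge m/3$.

Since $z\ne0$, (2) forces $N_i>0$ for all $i\ne3$. Since $|w_i|\ge1$, these arms satisfy
$$\operatorname{sgn}(w_i)\,y_i\ge\frac z{N_i}-\frac A{\sqrt{N_i}}\ge-\frac{A^2}{4z}\ge-\lambda^2 .$$
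Hence $\operatorname{sgn}(w_i)(\tilde u_i-u_i)\ge-C\lambda^2$.

By (6), at least $k/2$ background arms have $N_i\le6m$. For them, $y_i\ge(1/3-\sqrt6\lambda)/6\ge1/24$, and so $\tilde u_i-u_i\ge1/6$. As $\sum_i|w_i|=7k$,
$$0=\sum_iw_i(\tilde u_i-u_i)\ge k/12-7Ck\lambda^2>0,$$
which is a contradiction.

*The optimal arm.* Suppose that arm $1$ is pulled and $\tau\le N_1\le2\tau$. The upper limit on $\tau$ gives $A/\sqrt\tau\le\delta/4$. Eliminating $z$ from (2) for arms $1$ and $2$, and using the Cauchy–Schwarz inequality,
$$\left|\frac{2N_1y_1+N_2y_2}{2N_1+N_2}\right|=\frac{|2\nu_1+\nu_2|}{2N_1+N_2}\le A\sqrt{\frac3{2N_1+N_2}}\le\frac\delta2 .$$
Also, $\tilde u_1\ge\tilde u_2$ implies $y_1\ge y_2-\delta/4$. Together these give $y_2\le\delta$ and $y_1\ge-\delta$. Therefore
$$\tilde u_2\le1+C\delta\le\frac54,\qquad z=\frac{\nu_1-N_1y_1}{2k}\le2m\delta=2\epsilon a^2.\tag{7}$$

Next we use the identity $\tilde u_1=2\tilde u_2+\frac1{2k}\sum_{j\in\mathcal B}\tilde u_j$ twice. Since $\tilde u_j\le\tilde u_1$, it gives $\tilde u_j\le\tilde u_1\le4\tilde u_2\le5$. Thus (5) applies to every background arm. Since $\tilde u_1\ge\tilde u_2$, it also gives
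$$\sum_{j\in\mathcal B}(\tilde u_j+2)\ge-2k(\tilde u_2-1)\ge-Ck\delta.\tag{8}$$

We now bound this sum from above. Fewer than $20L$ arms are light. Otherwise, by (b), one light arm would have a perturbed average reward above $1$ and another below $0$, and (2) would require both $z<0$ and $z>0$. At most one background arm is unpulled, because $G_t\succ0$. So the background arms outside $\mathcal H$ contribute at most $7(20L+1)$ to the sum, and $|\mathcal H|\ge k/2$.

By the Cauchy–Schwarz inequality and (6), $Q\ge a^2k^2/(12\tau)$. Hence
$$Q\ge C_0L/48,\qquad k\delta\le12\epsilon Q.$$
For $j\in\mathcal H$, combine (2), (7), (a), and $a\ge\sqrt d$ to get
$$y_j\le\xi_j+3s_j\sqrt{L/d}+2\epsilon s_j^2 .$$
The function $f$ is increasing and Lipschitz, and $\sum_{j\in\mathcal H}s_j\le\sqrt{dQ}$. So (5), (8), and (c) yield
$$-C\epsilon Q\le\sum_{j\in\mathcal B}(\tilde u_j+2)\le-cQ+C\epsilon Q+C\sqrt{QL}+CL .$$
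This is false for small $\epsilon$ and large $C_0$. ∎

### 4.5 Analysis of Balanced Warm-Ups: Lower Bound

A balanced warm-up cannot spend much of its budget on one arm, so it can be misled by a larger gap. To cover every $\alpha\in(0,1]$, let $\mu_\alpha$ be the inverse of $y\mapsto y-q(y+3)/4$. Here $q(y)=|y|^{1+\alpha}$ on $[-1,1]$ and $q(y)=(1+\alpha)|y|-\alpha$ elsewhere. The derivative of $\mu_\alpha$ is $\alpha$-Hölder and lies in $[2/3,2]$.

**Theorem 9.** *Let $\mu$ be the sigmoid, with $\alpha=1$, or let $\mu=\mu_\alpha$. Let $\sigma\le1$. There are $C_0,c_0>0$, depending only on $\mu$, with the following property. Let $d\ge20$ be even, $a\ge\sqrt d$, and $C_0a^2dL\le\tau\le n$. Then there is a bandit with $K=d+2$, $\|x_i\|_2\le1$, and $\|\theta_*\|_2\le9$ in which GLM-FPL, after any balanced warm-up of length $\tau$, has $R(n)\ge c_0\tau$. If also $\tau\le a^2d\,(d/(C_0L))^{1/\alpha}$, then*
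$$R(n)\ge c_0\Big(\tau+n\min\big\{1,\ \sqrt d\,(a^2d/\tau)^{(1+\alpha)/2}\big\}\Big).$$

The proof, in Appendix A, shows that with high probability (1) has a solution in every round after the warm-up, and that this solution always selects the same suboptimal arm.

### 4.6 Discussion

**Sharpness.** Let $a=\tilde\Theta(\sqrt d)$. For any fixed $\eta>0$, Theorem 7 shows that $d^{3-\eta}$ forced rounds leave linear regret up to horizon $\exp(d^{\Omega(1)})$. By Theorem 3, $\tilde O(d^3)$ rounds remove it. Below the threshold, Theorem 5 matches the rate $nd^2/\tau$ of Theorem 7.

For the balanced warm-ups in Theorem 9, considering $\tau\ge T$ and $\tau<T$ separately gives $R(n)=\tilde\Omega(\min\{n,T,d^{2+1/\alpha}\})$. This matches the last term of Corollary 4. In logistic bandits with polynomially many arms and $d^{5/2}\le n\le d^4$, the best such warm-up therefore has worst-case regret $\tilde\Theta(d^{5/4}\sqrt n)$.

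**The original tuning.** The background arms in Theorem 9 form a basis with $\sum_jx_jx_j^\top\succeq I/9$. Take the sigmoid and the value $a=\Theta(\sqrt{d\log n})$ from Theorem 5 of Kveton et al. (2020). Pull each background arm $\Theta(a^2L)$ times, with a large enough constant. This warm-up is balanced, has length $O(d^2L^2)$, and meets the eigenvalue condition of that theorem. Yet Theorem 9 gives $R(n)=\Omega(n)$ for all large even $d$ and all $d^3\le n\le e^{c\sqrt d}$, where $c$ is a small constant.

So their bound does not hold for general features. On the same problem, their Theorem 3 gives GLM-TSL regret $\tilde O(d\sqrt n+d^2)$.

**The cause of failure.** Theorem 7 does not rely on (1) being unsolvable. If each nonzero arm is first pulled $Ca^2L$ times, then Lemma 1, with $\theta_0=\theta_*$ and residuals $\nu_i/N_i$, gives a solution in every later round on $E$. Nor is the cause too little noise, since the threshold grows with $a$.

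## 5 Related Work

Janz et al. (2024) analyzed reward perturbations for general features. They scale the noise by the Fisher information, use a quadratic approximation of the loss, and obtain $\tilde O(d^{3/2}\sqrt n)$ regret after a warm-up. Perneczky et al. (2026) identified a flaw in that proof and supplied a replacement argument. Sun et al. (2025) proved $\tilde O(d^{3/2}\sqrt n+d^4)$ for ensemble sampling. They reduced the warm-up from $d^9$ to $d^4$ rounds and noted that the improvement carries over to freshly drawn perturbations.

For $\alpha=1$, Corollary 4 gives $\tilde O(d^{3/2}\sqrt n)$ with no additive term, and a smaller bound when $\log K\ll d$. We know of no earlier lower bound on the forced exploration that reward perturbations need. Our improvements concern the dimension. Unlike the bound of Janz et al., ours does not adapt to the variance of the optimal arm. Those works also regularize the fit, while our lower bounds are for the unregularized equation (1).

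The bias of the MLE is classical (Cox and Snell, 1968), and fixed-design expansions of the MLE were used in bandits by Li et al. (2017). The idea closest to ours is in Section 4 of Mason et al. (2022). They sketch how coordinate-wise biases of the unperturbed logistic MLE add up along a diagonal direction, and conjecture that MLE-based confidence intervals need $d^2$ samples. The calculation in our Section 4.2 applies that mechanism to injected noise. Our contribution is to prove that it survives the adaptive dynamics of the bandit and any forced exploration, and to find the resulting regret. Their elimination algorithm has regret $\tilde O(\sqrt{dn\log K}+d^2\log K)$, so the $d^3$ threshold is a property of GLM-FPL and not of the problem.

Other known failures of randomized exploration have different causes. Hamidi and Bayati (2020) show that linear Thompson sampling can fail when its noise is too small. Janz et al. (2024) give a model outside the generalized linear class in which reward noise biases the loss itself. In our problems, the perturbed loss is unbiased and the noise has the prescribed size.

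The per-round argument behind Theorem 3 follows Agrawal and Goyal (2013) and Lemma 2 of Kveton et al. (2020), with an added slack for the drift.

## 6 Conclusions

Zero-mean reward noise moves a nonlinear fit in a preferred direction, and in high dimensions this can stop exploration. For GLM-FPL in logistic bandits, $\tilde\Theta(d^3)$ forced rounds are necessary and sufficient to prevent it.

Our results are worst-case, the constants are not optimized, and we have not measured the drift experimentally. We leave two questions open. The first is what happens at the practical noise scale $a=O(1)$, which our theorems do not cover. The second is whether an adaptive scheme with budget $d\sqrt n$ attains $\tilde O(d\sqrt{n\log K})$ regret for $n\le d^4$. Theorem 9 excludes this for balanced warm-ups, but Theorem 7 does not exclude it in general.

## A Regret Bounds

### Proof of Theorem 3

Fix $t>\tau$, and let $\mathbb P_t$ and $\mathbb E_t$ condition on the history. Let $E_{1,t}$ be the event that $\bar\theta_t$ exists and $\|\bar\theta_t-\theta_*\|_{G_t}\le c_1$. By Lemma 10, these events hold jointly with probability at least $1-1/n$.

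Assume $E_{1,t}$. Since $c_1\sqrt h\le c_3\sqrt h\le1/2$, Lemma 6 applies with $\theta_0=\bar\theta_t$. Let $E_{2,t}$ be the event that its conclusion holds and that $|x_i^\top\zeta|\le c_2\|x_i\|_t$ for all $i$. Then $\mathbb P_t(E_{2,t})\ge1-2/n$. For the first term in $c_2$, this follows from (4) and a union bound. For the second, use $\|\zeta\|_{G_t}\le\dot\mu_{\min}^{-1}\|\sum_\ell Z_\ell X_\ell\|_t$. The last norm is $a$ times the length of a standard Gaussian vector in $\mathbb R^d$.

Let $c_4=2c_1+c_2$. On $E_{2,t}$, every arm satisfies
$$|\tilde u_i-u_i-x_i^\top\zeta|\le(c_1+D')\|x_i\|_t\le2c_1\|x_i\|_t+B,\qquad|\tilde u_i-u_i|\le c_4\|x_i\|_t+B.$$
Let $E_{3,t}=\{x_1^\top\zeta\ge2c_1\|x_1\|_t\}$. The variable $x_1^\top\zeta$ is Gaussian with the variance in (4), so $\mathbb P_t(E_{3,t})\ge0.022$.

Define $U=\{i:u_1-u_i\le c_4\|x_i\|_t+2B\}$. This set contains arm $1$ and is determined by the history. On $E_{2,t}\cap E_{3,t}$, we have $\tilde u_{I_t}\ge\tilde u_1\ge u_1-B$, and hence $I_t\in U$. Therefore $\mathbb P_t(I_t\in U)\ge0.02$. If $J$ minimizes $\|x_i\|_t$ over $U$, it follows that $\|x_J\|_t\le50\,\mathbb E_t\|X_t\|_t$.

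On $E_{2,t}$, the inequality $\tilde u_J\le\tilde u_{I_t}$ gives
$$u_1-u_{I_t}=(u_1-u_J)+(u_J-u_{I_t})\le2c_4\|x_J\|_t+c_4\|X_t\|_t+4B.$$
So, on $E_{1,t}$,
$$\mathbb E_t\Delta_{I_t}\le\dot\mu_{\max}\big(101\,c_4\,\mathbb E_t\|X_t\|_t+4B\big)+2\Delta_{\max}/n.$$
Sum over $t$ with Lemma 10. The warm-up and the failure of some $E_{1,t}$ add at most $(\tau+1)\Delta_{\max}$. ∎

### Proof of Corollary 4

For a balanced warm-up,
$$D=\tilde O\big(d\,(d^2/\tau)^{\alpha/2}\big),\qquad D\sqrt h=\tilde O\big(\sqrt d\,(d^2/\tau)^{(1+\alpha)/2}\big).$$
Let $\tau$ be $\min\{T,d^{2+1/\alpha}\}$ times a large enough $\tilde O(1)$ factor. If $\tau\ge n$, the bound is trivial, so assume $\tau<n$.

If the minimum is $d^{2+1/\alpha}$, then (3) holds and $D\le c_1/2$. Hence $D'\le c_1$ and $B=0$.

If the minimum is $T$, note that $\sqrt d\,(d^2/T)^{(1+\alpha)/2}=T/n<1$. So (3) holds, $D\sqrt h\le1$, and $nB\le2nD\sqrt h=\tilde O(T)$. In both cases, Theorem 3 gives the claim. ∎

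### Proof of Theorem 5

Condition (3) gives $h=\tilde O(1/d)$ and $d^2/\tau=\tilde O(1)$. Thus $D=\tilde O(d^2/\sqrt\tau)$ and $c_1+c_2+D'=\tilde O(d^{3/2})$.

The warm-up is deterministic. So Lemma 6 applies at $t=\tau+1$ with $\theta_0=\theta_*$, the reward noise in place of $Z_\ell$, and $\sigma\le a$ in place of $a$. The corresponding value of $D$ is $\tilde O(\sqrt{dh})=\tilde O(1)$, and so is that of $D'$. By (4) and a union bound, with probability at least $1-2/n$ the MLE estimates all scores within $\tilde O(\sqrt{h\log K})$. The anchor $\iota$ then satisfies $u_1-u_\iota=\tilde O(\sqrt{d\log K/\tau})$.

Now let $t>2\tau$ and assume $E_{1,t}\cap E_{2,t}$. The anchor has at least $\tau$ pulls. Hence $\|x_\iota\|_t\le\tau^{-1/2}$ and $\tau\phi(x_\iota^\top v)\le D^2$, which give
$$u_\iota-\tilde u_\iota\le\frac{c_1+c_2+D}{\sqrt\tau}+\frac{D^2}\tau=\tilde O\Big(\sqrt{\frac{d\log K}\tau}+\frac{d^2}\tau\Big).$$
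Moreover, $\tilde u_\iota\le\tilde u_{I_t}\le u_{I_t}+(c_1+c_2+D')\|X_t\|_t$. Add the three bounds and sum over $t$ with Lemma 10. The first $2\tau$ rounds and the failure events cost $O(\tau\Delta_{\max})$. ∎

### Proof of Theorem 9

Let $m=\tau/d$, $s=a/\sqrt m$, $\beta=s^{1+\alpha}$, and $\delta=\epsilon\min\{\beta,d^{-1/2}\}$. The lower limit on $\tau$ says that $s^2L\le1/C_0$.

*The problem.* There are $d$ background arms, which also index an orthonormal basis $\{e_j\}$. Split them into halves $\mathcal A$ and $\mathcal A'$. Let $(b_j,w_j)=(-3,1)$ on $\mathcal A$ and $(b_j,w_j)=(-1,-3)$ on $\mathcal A'$. Then $b\perp w$ and $\|b\|_2^2=\|w\|_2^2=5d$. With $g=b/\|b\|_2$, set
$$x_j=\tfrac13(I+\sqrt d\,gg^\top)e_j,\qquad x_1=\frac1{3\sqrt d}\sum_jw_jx_j,\qquad x_2=0,\qquad\theta_*=\frac{3b}{1+\sqrt d}+3\delta w.$$
The norm bounds hold, because $\sqrt d\,|g_j|<2$, $x_1=w/(9\sqrt d)$, and $\|\theta_*\|_2^2\le45(1+\epsilon^2)$. The scores are $u_j=b_j+\delta w_j\le-1$, $u_2=0$, and $u_1=\frac53\sqrt d\,\delta$. Lemma 2 applies with $w_1=-3\sqrt d$.

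*The warm-up.* Fix a background arm $j$. Choose $\theta$ with $x_j^\top\theta=1$ that is orthogonal to the other background arms. Then
$$1\le\|x_j\|_{V^{-1}}^2\|\theta\|_V^2\le h\,(N_j+N_1/d).$$
Since the warm-up is balanced and $d\ge20$, this gives $0.4m\le N_j\le2m$. The background arms have constant gaps, so $R(n)\ge c\tau$.

Now assume the upper limit on $\tau$. It is equivalent to
$$s\sqrt{L/d}\le\beta/\sqrt{C_0}.\tag{9}$$
We show that, with probability at least $1-1/n$, arm $2$ is pulled in every round after the warm-up. This suffices, because $\Delta_2\ge c\epsilon\min\{\sqrt d\beta,1\}$. Pulls of arm $2$ do not affect (1). So we consider one round with the warm-up counts, and assume that the first event in Lemma 11 holds.

*The drift.* Let $\Gamma_b$, $\gamma$, and $r$ be as in Lemma 12(ii). We have $|\xi_j|\le Cs\sqrt L\le r$. Since $b\perp w$,
$$P:=\sum_jw_j\,\psi\big(\mu(b_j)+\xi_j\big)=S+\sum_jw_j\Gamma_{b_j}(\xi_j),\qquad S=\sum_jw_j\psi'(\mu(b_j))\,\xi_j .$$
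By Lemma 12(ii),
$$S-C\sum_j\phi_\alpha(\xi_j)\ \le\ P\ \le\ S-30\gamma\sum_{j\in\mathcal A}\phi_\alpha(\xi_j)+3\gamma\sum_{j\in\mathcal A'}\phi_\alpha(\xi_j).$$

Let $\kappa$ be the absolute moment of order $1+\alpha$ of a standard Gaussian. For small $s$, dominated convergence gives $0.9\kappa s_j^{1+\alpha}\le\mathbb E\phi_\alpha(\xi_j)\le\kappa s_j^{1+\alpha}$. The bounds on $N_j$ give $s_j^{1+\alpha}\in[0.5\beta,2.5\beta]$. So the upper bound on $P$ has mean at most $(-13.5+7.5)\gamma\kappa\beta d/2$, and the lower bound has mean at least $-Cd\beta$.

By Lemma 11, both bounds are within $Cs\sqrt{dL}$ of their means, except with probability $4(2n)^{-4}$. By (9), it follows that $-Cd\beta\le P\le-cd\beta$.

Define
$$\Psi(z)=\sum_jw_j\,\psi\Big(\mu(u_j)+\frac{\nu_j+w_jz}{N_j}\Big).$$
Since $a\ge\sqrt d$, we have $|\bar\eta_j|\le Cs\sqrt{L/d}$. Thus $|\Psi(0)-P|\le Cd\beta(\epsilon+C_0^{-1/2})$, and so $-Cd\beta\le\Psi(0)\le-cd\beta$.

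As long as each argument of $\psi$ is within $r$ of $\mu(b_j)$, we have $cd/m\le\Psi'\le Cd/m$. For $|z|\le z_+=Cm\beta$, these distances are at most $C(s\sqrt L+\beta)\le r$. With a suitable constant in $z_+$, we get $\Psi(z_+)>0$.

*The fit.* For $|z|\le z_+$, equations (2) for the background arms determine a unique parameter vector. Under it, all background scores are negative and $\tilde u_1=\Psi(z)/(3\sqrt d)$. The remaining equation, for arm $1$, is
$$N_1\Big[\mu\Big(\frac{\Psi(z)}{3\sqrt d}\Big)-\mu(0)\Big]+3\sqrt d\,(z-z_0)=0,\qquad z_0=\frac{\nu_1+N_1\Delta_2}{3\sqrt d}.\tag{10}$$
By $N_1\le2m$ and (9), $|z_0|\le Cm\beta(\epsilon+C_0^{-1/2})$. Hence $\Psi(z_0)<0$.

The left side of (10) is therefore nonpositive at $z_0$ and positive at $z_+$, so it has a root $z\in[z_0,z_+]$. If $z=z_0$, then $\Psi(z)<0$. If $z>z_0$, then the first term in (10) is negative, and again $\Psi(z)<0$. So the unique solution of (1) gives a negative score to every arm except arm $2$. A union bound over rounds completes the proof. ∎

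## B Technical Lemmas

**Lemma 10.** *Under the assumptions of Theorem 3, the following hold for any agent that starts with the warm-up. With probability at least $1-1/n$, for all $t>\tau$, the MLE exists and $\|\bar\theta_t-\theta_*\|_{G_t}\le c_1$. Moreover, $\sum_{t=\tau+1}^n\|X_t\|_t\le\sqrt{2dnL}$ always.*

*Proof.* Since $\operatorname{tr}(V^{-1}G_t)\le nh\le n$, we have $\log(\det(V+G_t)/\det V)\le dL$. Let $S_t=\sum_{\ell<t}(Y_\ell-\mu(X_\ell^\top\theta_*))X_\ell$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for a deterministic $V\succ0$ and with probability at least $1-1/n$, all $t$ satisfy
$$\|S_t\|^2_{(V+G_t)^{-1}}\le\sigma^2\Big(\log\frac{\det(V+G_t)}{\det V}+2\log n\Big).$$
For $t>\tau$ we have $V+G_t\preceq2G_t$. So $\|S_t\|_t\le\sigma\sqrt{2(d+2)L}\le\dot\mu_{\min}c_1/2$.

Let $r_\ell=X_\ell^\top G_t^{-1}S_t$. Then $\sum_\ell r_\ell X_\ell=S_t$, $\|r\|_2=\|S_t\|_t$, and $|r_\ell|\le\sqrt h\|S_t\|_t\le\dot\mu_{\min}/4$. Lemma 1, with $\theta_0=\theta_*$ and $\rho=c_1/2$, proves the first claim.

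For the second, $\|X_t\|_t^2\le1$ gives
$$\sum_{t>\tau}\|X_t\|_t^2\le2\sum_{t>\tau}\log(1+\|X_t\|_t^2)=2\log\frac{\det G_{n+1}}{\det V}\le2dL,$$
and we apply the Cauchy–Schwarz inequality. ∎

**Lemma 11.** *Let $\sigma\le1$ and $K\le n$. With probability at least $1-1/(2n)$, all pulled arms in all rounds satisfy $|\bar\eta_i|\le3\sqrt{L/N_i}$ and $|\xi_i|\le3s_i\sqrt L$. Moreover, fix a round, its history, and $C$-Lipschitz functions $f_j$. Except with probability $2(2n)^{-4}$,*
$$\Big|\sum_j\big(f_j(\xi_j)-\mathbb Ef_j(\xi_j)\big)\Big|\le3C\Big(L\sum_js_j^2\Big)^{1/2}.$$

*Proof.* For $\bar\eta_i$, take a union bound over arms and numbers of pulls. For $\xi_i$, take it over arms and rounds. There are at most $2n^2$ events, each with probability at most $2e^{-9L/2}$.

The sum in the second claim is a $C(\sum_js_j^2)^{1/2}$-Lipschitz function of independent standard Gaussians. A $\Lambda$-Lipschitz function of such variables deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2\Lambda^2)}$ (Boucheron et al., 2013, Theorem 5.6). ∎

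**Lemma 12.** *(i) For the sigmoid, there is $\gamma\in(0,1]$ such that (5) holds and $f$ is increasing and Lipschitz.*

*(ii) For the mean functions in Theorem 9, let $\Gamma_b(y)=\psi(\mu(b)+y)-b-\psi'(\mu(b))\,y$. There are $\gamma,C>0$ and $r\in(0,1]$ such that, for $|y|\le r$,*
$$-C|y|^{1+\alpha}\le\Gamma_{-3}(y)\le-30\gamma|y|^{1+\alpha},\qquad|\Gamma_{-1}(y)|\le\gamma|y|^{1+\alpha},$$
*and $\psi(\mu(b)+y)$ is defined and negative for $b\in\{-3,-1\}$.*

*Proof.* (i) The function $\psi(y)=\log\frac y{1-y}$ is strictly concave on $(0,1/2]$. So on this interval it lies strictly below its tangent at $p$, except at $p$. At $\mu(5)$, the tangent exceeds $-2+9\cdot0.87>5$. By convexity, $\psi$ is also strictly below the tangent on $[1/2,\mu(5)]$.

Consider the distance between the tangent and $\psi$ at $p+y$, divided by $y^2$. This ratio is continuous and positive. It tends to $-\psi''(p)/2>0$ as $y\to0$, and to infinity as $p+y\to0$. So it is at least some $\gamma\in(0,1]$. Finally, $\phi(y)=y^2$ on this range, $\phi$ is $2$-Lipschitz, and $\psi'(p)>9$.

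(ii) For the sigmoid, $\psi''(y)=(2y-1)/(y^2(1-y)^2)$. Thus $\frac12\psi''(\mu(-3))<-220$ and $\frac12|\psi''(\mu(-1))|<6$. By Taylor's theorem, $\gamma=7$ works for small $r$.

For $\mu_\alpha$, we have $\mu(-3)=-3$ and $\Gamma_{-3}(y)=-|y|^{1+\alpha}/4$ for $|y|\le1$. Also $\mu(-1)>-2$, so $\psi$ is affine near $\mu(-1)$ and $\Gamma_{-1}$ vanishes near zero. Hence $\gamma=1/120$ works for small $r$. ∎
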